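# RANDOM ERRORS CAN REPLACE UNIFORM EQUI-CONTINUITY IN FINITE DIMENSIONS: CONVERGENCE CRITERIA FOR MULTI-STEP ITERATION OF ASYMPTOTICALLY QUASI-NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much continuity of the iterates $T_i^n$ the modified multi-step iteration with errors needs. The mappings are asymptotically quasi-nonexpansive with $\sum(k_n-1)<\infty$, are uniformly continuous on bounded sets, and have a common fixed point. The step sizes stay away from $0$ and $1$. Without errors, the scheme can converge to a point that is not fixed, even on a three-dimensional Euclidean ball. On a compact convex body in a finite-dimensional uniformly convex space, however, suitable summable random errors make it converge almost surely to a common fixed point for every such family.

In $\ell_q^d$, $1<q<\infty$, $d\ge3$, we find a necessary and sufficient condition for this within a class of independent errors of stochastically decreasing size. For isotropic Gaussian errors with nonincreasing variances $\sigma_n^2$ in Euclidean $\mathbb R^d$, $d\ge3$, the condition is $\sum\sigma_n^2<\infty=\sum\sigma_n^2\log(1/\sigma_n)$. For arbitrary summable errors in an $L^q$ space of dimension at least three, under Condition (B) or semi-compactness, a nondecreasing bound $\operatorname{Lip}(T_i^n)=O(L_n)$ can replace uniform equi-continuity exactly when $\sum L_n^{-\max\{2,q\}}=\infty$.

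2020 *Mathematics Subject Classification.* Primary 47J26; Secondary 47H09, 60G42.

*Key words and phrases.* Asymptotically quasi-nonexpansive mapping, multi-step iteration, random errors, uniform equi-continuity, modulus of convexity, almost sure convergence.

## 1. Introduction and Preliminaries

In what follows, $E$ is a real uniformly convex Banach space of dimension at least two, and $K\subset E$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T\colon K\to K$ and $\operatorname{Lip}(T)$ for its Lipschitz constant. One calls $T$ *asymptotically quasi-nonexpansive* when $F(T)\neq\emptyset$ and, for some numbers $k_n\ge1$ tending to $1$,
$$\|T^nx-p\|\le k_n\|x-p\|\qquad(x\in K,\ p\in F(T),\ n\ge1).$$
One calls $T$ *uniformly equi-continuous* when all its iterates share a modulus of uniform continuity.

We call a family $T_1,\dots,T_N\colon K\to K$ *admissible* if $F=\bigcap_iF(T_i)\ne\emptyset$, each $T_i$ is uniformly continuous on bounded sets, and each is asymptotically quasi-nonexpansive with a common sequence satisfying $\sum(k_n-1)<\infty$.

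Fix $a\in(0,1/2]$. Given $x_1\in K$ and nonrandom numbers $\alpha_n^{(i)}\in[a,1-a]$, the modified multi-step iteration with errors is
$$
\begin{aligned}
x_n^{(0)}&=x_n,\\
x_n^{(i)}&=(1-\alpha_n^{(i)})x_n+\alpha_n^{(i)}T_i^nx_n^{(i-1)}+e_n^{(i)}\qquad(1\le i\le N),\\
x_{n+1}&=x_n^{(N)}.
\end{aligned}\tag{1.1}
$$
The errors are always assumed to keep these points in $K$. The case $N=1$ without errors is Schu's iteration [14]. Additive errors were considered by L. S. Liu [5], and errors of the form $\gamma_n(u_n-x_n)$, with $u_n\in K$, by Y. Xu [18].

Uniform convexity gives $\|T_i^nx_n^{(i-1)}-x_n\|\to0$. To pass from there to $\|T_ix_n-x_n\|\to0$, successively weaker assumptions have been placed on the iterates. They are uniformly Lipschitzian in [14], uniformly Hölder continuous in the work of Q. H. Liu [6], and uniformly equi-continuous in that of Qin, Su and Shang [10]. Saluja [13] proved strong convergence of (1.1), with summable errors of Xu's form, for uniformly equi-continuous families under either of the following assumptions.

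- *Condition (B):* $\max_i\|x-T_ix\|\ge f(d(x,F))$ on $K$, where $f$ is nondecreasing, $f(0)=0$, and $f(t)>0$ for $t>0$.
- Some $T_i$ is *semi-compact:* every bounded sequence in $K$ with $\|y_n-T_iy_n\|\to0$ has a convergent subsequence. This is automatic in finite dimensions.

Shahzad and Udomene [15] state convergence for two mappings, one of them compact, with no equi-continuity assumption.

Two questions arise from [13]. How far can the assumption on the iterates be weakened? And what happens when the errors really are random, as the motivation given there suggests? We show that the two questions are governed by the same series. Equi-continuity cannot simply be dropped, but in finite dimensions random errors can take its place. This differs from the usual role of noise in fixed point iteration, where it is a perturbation that a convergent method must tolerate (see, for example, [1, 2]).

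We use two models of random errors. In both, $\dim E=d<\infty$ and all the variables $\gamma_n^{(i)},u_n^{(i)}$ are independent. Each $\gamma_n^{(i)}$ has the law of a nonnegative variable $\gamma_n$, where
$$\mathbb P(\gamma_{n+1}>t)\le\mathbb P(\gamma_n>t)\qquad(t\ge0,\ n\ge1).$$

**(R1)** $K$ is compact with nonempty interior, $u_n^{(i)}$ is uniformly distributed on $K$, $\gamma_n\le a$, $\sum\mathbb E\gamma_n<\infty$, and $e_n^{(i)}=\gamma_n^{(i)}(u_n^{(i)}-x_n)$.

**(R2)** $K=E$ is Euclidean, $u_n^{(i)}$ is uniformly distributed on the unit ball, $\sum\mathbb E\gamma_n^2<\infty$, and $e_n^{(i)}=\gamma_n^{(i)}u_n^{(i)}$.

Almost every realization of (R1) satisfies the error assumptions of [13]. Model (R2) includes Gaussian errors.

Theorems 2.1 and 2.2 give sufficient conditions for convergence, and Theorem 2.3 constructs counterexamples. Together they yield exact criteria in $L^q$ and $\ell_q^d$ when the dimension is at least three (Theorems 2.4 and 2.5). Theorem 2.6 shows that prescribed additive random errors cannot replace equi-continuity in an infinite-dimensional Hilbert space.

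We shall use four known results. The modulus of convexity of $E$ is
$$\delta_E(t)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\}.$$

**Lemma 1.1** (See [4, Section 1.e]). *The function $\delta_E(t)/t$ is positive and nondecreasing on $(0,2]$. If $E=L^q(\mu)$, $1<q<\infty$, then $\delta_E(t)$ lies between two positive multiples of $t^{\max\{2,q\}}$.*

**Lemma 1.2** (See [11]). *Let $Z_n\ge0$ be integrable and adapted to a filtration $\{\mathcal F_n\}$. If $\mathbb E(Z_{n+1}\mid\mathcal F_n)\le(1+b_n)Z_n+c_n$ with summable nonnegative numbers $b_n,c_n$, then $Z_n$ has a finite limit almost surely.*

**Lemma 1.3** (Lévy; see [17, Theorem 12.15]). *Let $\{\mathcal F_n\}$ be a filtration and $D_n\in\mathcal F_{n+1}$. If almost surely only finitely many $D_n$ occur, then $\sum\mathbb P(D_n\mid\mathcal F_n)<\infty$ almost surely.*

**Lemma 1.4** (Hardy; see [3, Theorem 326]). *For $r>1$, the sequence of arithmetic means of a nonnegative sequence in $\ell_r$ belongs to $\ell_r$.*

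Let $\mathcal S_E$ be the class of bounded nonnegative sequences $\{h_n\}$ such that
$$\sum_n\delta_E(ch_n)<\infty\quad\text{for all sufficiently small }c>0.$$
By Lemma 1.1, its members tend to zero, and it contains all summable nonnegative sequences. It is closed under sums, positive multiples, shifts, changes of finitely many terms, and passage to smaller nonnegative sequences. For $E=L^q(\mu)$ it is the positive cone of $\ell_{\max\{2,q\}}$.

## 2. Main Results

We begin with three lemmas about (1.1) for an admissible family. The first is a quantitative form of the argument in [13]. The second is a standard stochastic quasi-Fejér argument (compare [1]).

**Lemma 2.1.** *Suppose that $\sum_{n,i}\|e_n^{(i)}\|<\infty$. Then:*

*(a) $\lim_n\|x_n-p\|$ exists and is finite for every $p\in F$;*

*(b) there is $\{h_n\}\in\mathcal S_E$ such that*
$$\|T_i^nx_n^{(i-1)}-x_n\|\le h_n,\qquad\|x_n^{(i)}-x_n\|\le h_n\qquad(1\le i\le N).\tag{2.1}$$

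*Proof.* Fix $p\in F$ and put
$$\rho_n=\|x_n-p\|,\qquad\varepsilon_n=\sum_i\|e_n^{(i)}\|,\qquad R_n=k_n^N(\rho_n+\varepsilon_n).$$
Induction on $i$ gives $\|x_n^{(i)}-p\|\le k_n^i(\rho_n+\sum_{j\le i}\|e_n^{(j)}\|)$. Hence all the points $x_n^{(i)}$ and $T_i^nx_n^{(i-1)}$ lie within $R_n$ of $p$. In particular $\rho_{n+1}\le R_n$, so
$$\|x_m-p\|\le\Big(\prod_jk_j^N\Big)\Big(\|x_n-p\|+\sum_{j\ge n}\varepsilon_j\Big)\qquad(m\ge n).\tag{2.2}$$
Thus $\{\rho_n\}$ is bounded and $\sum(R_n-\rho_n)<\infty$. This gives (a), and also $\sum(R_n-\rho_{n+1})<\infty$.

Choose $R>\sup R_n$. Put $D_{n,i}=\|T_i^nx_n^{(i-1)}-x_n\|$ and $g_{n,i}=R_n-\|x_n^{(i)}-p\|\ge0$. We use the identity
$$(1-\alpha)x+\alpha y=2a\,\frac{x+y}2+(1-\alpha-a)x+(\alpha-a)y.$$
Together with Lemma 1.1, it gives
$$g_{n,i}\ge2aR_n\delta_E(D_{n,i}/R_n)-\varepsilon_n\ge2aR\,\delta_E(D_{n,i}/R)-\varepsilon_n.$$
The final bound is trivial if $R_n=0$. The triangle inequality in (1.1) gives
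$$g_{n,i+1}\ge ag_{n,i}-(k_n-1)R-\varepsilon_n.$$
Therefore, with $D_n=\max_iD_{n,i}$,
$$2a^NR\,\delta_E(D_n/R)\le R_n-\rho_{n+1}+N\big((k_n-1)R+\varepsilon_n\big).$$
The right side is summable, so (b) holds with $h_n=D_n+\varepsilon_n$. $\square$

**Lemma 2.2.** *In each of the models (R1) and (R2), assertions (a) and (b) of Lemma 2.1 hold almost surely.*

*Proof.* In (R1) the errors are almost surely summable, and Lemma 2.1 applies.

In (R2) keep the preceding notation, and let $\mathbb E_n$ denote expectation conditional on the first $n-1$ stages. The errors are independent and centred, so the Hilbert space identity for the squared norm of a convex combination gives
$$\mathbb E_n\|x_n^{(i)}-p\|^2\le(1-\alpha_n^{(i)})\rho_n^2+\alpha_n^{(i)}k_n^2\,\mathbb E_n\|x_n^{(i-1)}-p\|^2-a^2\mathbb E_nD_{n,i}^2+\mathbb E\gamma_n^2.$$
By induction on $i$,
$$\mathbb E_n\rho_{n+1}^2\le k_n^{2N}(\rho_n^2+N\mathbb E\gamma_n^2)-a^{N+1}\mathbb E_nD_n^2.$$
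Lemma 1.2 gives (a) simultaneously for all $p$ in a countable dense subset of $F$, and hence for all $p\in F$. Taking expectations gives first $\sup\mathbb E\rho_n^2<\infty$ and then $\sum\mathbb ED_n^2<\infty$. So $h_n=D_n+\varepsilon_n$ is almost surely square summable, which is (b). $\square$

**Lemma 2.3.** *Suppose that*
$$\liminf_n\ \max_i\|x_n-T_ix_n\|=0.\tag{2.3}$$
*Assume either that assertion (a) of Lemma 2.1 holds and some $T_i$ is semi-compact, or that the errors are summable and Condition (B) holds. Then $\{x_n\}$ converges strongly to a point of $F$.*

*Proof.* In the first case, a subsequence realizing (2.3) has a further subsequence converging to some $p\in K$. Continuity gives $p\in F$, and (a) gives $x_n\to p$.

In the second case, $\liminf d(x_n,F)=0$. By (2.2), tails of $\{x_n\}$ lie in arbitrarily small balls centred in $F$. The sequence is therefore Cauchy, and its limit lies in the closed set $F$. $\square$

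**Theorem 2.1.** *Let $T_1,\dots,T_N$ be admissible and let the errors in (1.1) be summable. Suppose that Condition (B) holds or that some $T_i$ is semi-compact. Assume also:*

**(M)** *For each $\varepsilon>0$ there is a sequence $\{\lambda_n\}\subset[0,1]$, not in $\mathcal S_E$, such that $\|T_i^nx-T_i^ny\|\le\varepsilon$ for all $i$ whenever $x,y\in K$ and $\|x-y\|<\lambda_n$.*

*Then $\{x_n\}$ converges strongly to a point of $F$.*

*Proof.* Let $\beta>0$. Since $\{x_n\}$ is bounded, there is $\varepsilon>0$ such that $\|T_iy-T_ix_n\|\le\beta$ for all $i,n$ and all $y\in K$ with $\|y-x_n\|\le2\varepsilon$. Take $\{\lambda_n\}$ from (M). By (2.1),
$$\|x_{n+1}^{(i-1)}-x_n^{(i-1)}\|\le2h_n+h_{n+1}.$$
The sequence on the right belongs to $\mathcal S_E$, so it is smaller than $\lambda_n$ for infinitely many $n$. For large such $n$ and each $i$, the point $y=T_i^nx_{n+1}^{(i-1)}$ satisfies
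$$\|y-x_n\|\le\varepsilon+h_n\le2\varepsilon,\qquad\|T_iy-x_{n+1}\|\le h_{n+1}.$$
Hence $\max_i\|x_n-T_ix_n\|\le\beta+h_n+h_{n+1}$. This proves (2.3), and Lemma 2.3 applies. $\square$

The next theorem assumes nothing about the moduli of continuity of the iterates. By the Borel–Cantelli lemmas, its hypothesis says that the error sizes exceed each fixed sequence in $\mathcal S_E$ infinitely often, almost surely. This is compatible with their being almost surely summable.

**Theorem 2.2.** *Let the errors be given by (R1) or (R2), and suppose that*
$$\sum_n\mathbb P(\gamma_n>s_n)=\infty\qquad\text{for every }\{s_n\}\in\mathcal S_E.\tag{2.4}$$
*Then, for every admissible family and every $x_1\in K$, the sequence (1.1) converges almost surely to a point of $F$.*

*Proof.* **Step 1: conditional probabilities.** For $j<N$ put $S_j=T_{j+1}$ and $A_{n,j}=T_{j+1}^n$. Put also $S_N=T_1$ and $A_{n,N}=T_1^{n+1}$. Thus $A_{n,j}$ is the mapping that the scheme applies to $x_n^{(j)}$, and $A_{n+1,j}=S_jA_{n,j}$. For $\varepsilon>0$ define
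$$B_{n,j}=\{z\in K:\|A_{n,j}z-x_n\|>\varepsilon\}.$$
By Lemma 2.2, $\|A_{n,j}x_n^{(j)}-x_n\|\le h_n+h_{n+1}\to0$ almost surely. So almost surely $x_n^{(j)}\in B_{n,j}$ for only finitely many $n$.

For $0<\xi<1$ let $\Gamma_n(\xi)=\inf\{t\ge0:\mathbb P(\gamma_n>t)\le\xi\}$. Under Lebesgue measure $\Gamma_n$ has the law of $\gamma_n$, and $\Gamma_{n+1}\le\Gamma_n$. Let $Q_n=K-x_n$ in (R1), and let $Q_n$ be the unit ball in (R2). Put
$$m_{n,j}=(1-\alpha_n^{(j)})x_n+\alpha_n^{(j)}T_j^nx_n^{(j-1)},\qquad C_{n,j}(\xi)=m_{n,j}+\Gamma_n(\xi)Q_n\subset K.$$
Write $U_C$ for the uniform probability on $C$, which is a point mass if $C$ is a singleton. Conditionally on all the variables used before $\gamma_n^{(j)}$ and $u_n^{(j)}$, the event $x_n^{(j)}\in B_{n,j}$ has probability
$$p_{n,j}=\int_0^1U_{C_{n,j}(\xi)}(B_{n,j})\,d\xi.$$
By Lemma 1.3, almost surely
$$\sum_np_{n,j}<\infty\qquad\text{for all }j\text{ and all rational }\varepsilon>0.\tag{2.5}$$

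Fix an outcome for which (2.5) and the conclusions of Lemma 2.2 hold. By Lemma 2.3 it suffices to prove (2.3). Suppose instead that $\max_i\|x_n-T_ix_n\|\ge3\beta>0$ for all large $n$.

**Step 2: two consecutive sets cover $K$.** Choose a rational $\varepsilon\in(0,\beta]$ such that $\|T_iy-T_ix_n\|<\beta$ for all $i,n$ and all $y\in K$ with $\|y-x_n\|\le\varepsilon$. For each large $n$ we have $h_n\le\beta$, and we can choose $j=j(n)$ with $\|x_n-S_jx_n\|\ge3\beta$. We claim that
$$B_{n,j}\cup B_{n+1,j}=K.\tag{2.6}$$
Indeed, if $z\in K$ belonged to neither set, then $y=A_{n,j}z$ would satisfy $\|y-x_n\|\le\varepsilon$ and $\|S_jy-x_{n+1}\|\le\varepsilon$. This would give $\|x_n-S_jx_n\|<h_n+\varepsilon+\beta\le3\beta$.

**Step 3: two consecutive laws overlap.** Choose $b>0$ so that every $Q_n$ contains a ball of radius $2b$. Set
$$t_n=\frac{3h_n+h_{n+1}}b,\qquad J_n=\{\xi:\ \Gamma_{n+1}(\xi)>t_n,\ \ \Gamma_{n+1}(\xi)\ge\tfrac12\Gamma_n(\xi)\}.$$
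Then $\{t_n\}\in\mathcal S_E$.

Let $\xi\in J_n$ and $g=\Gamma_{n+1}(\xi)$. Since $Q_n$ is convex and contains $0$, we have $C_{n,j}(\xi)\supset m_{n,j}+gQ_n$. The set $C_{n+1,j}(\xi)$ is a translate of $m_{n,j}+gQ_n$. The translation vector is $m_{n+1,j}-m_{n,j}$ in (R2). In (R1), where $g\le1$, it is $m_{n+1,j}-m_{n,j}-g(x_{n+1}-x_n)$. By (2.1), its norm is in both cases at most $3h_n+h_{n+1}<bg$.

So $C_{n,j}(\xi)$ and $C_{n+1,j}(\xi)$ contain a common ball of radius $bg$, and each has volume at most $(2g)^d\operatorname{vol}(Q_1)$. For $j=j(n)$, (2.6) now gives
$$U_{C_{n,j}(\xi)}(B_{n,j})+U_{C_{n+1,j}(\xi)}(B_{n+1,j})\ge c_0,$$
where $c_0>0$ is independent of $n$ and $\xi$. Integrating over $J_n$, we obtain $c_0|J_n|\le\sum_j(p_{n,j}+p_{n+1,j})$ for large $n$, where $|J_n|$ denotes Lebesgue measure. By (2.5),
$$\sum_n|J_n|<\infty.\tag{2.7}$$

**Step 4: a contradiction to (2.4).** Define $s_1=1$ and $s_{n+1}=\max\{t_n,\frac34s_n\}$. For small $c>0$, Lemma 1.1 gives
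$$\delta_E(cs_{n+1})\le\delta_E(ct_n)+\tfrac34\delta_E(cs_n),$$
so $\{s_n\}\in\mathcal S_E$. Put $\phi_n=\log^+(\Gamma_n/s_n)$ and $I_n=\{\xi:\Gamma_{n+1}(\xi)>s_{n+1}\}$. There are three cases.

- Outside $I_n$ we have $\phi_{n+1}=0\le\phi_n$.
- On $I_n\setminus J_n$ we have $\Gamma_{n+1}<\Gamma_n/2$, and hence $\phi_{n+1}\le\phi_n-\log\frac32$.
- On $I_n\cap J_n$ we have $\phi_{n+1}\le\phi_n+\log\frac43$.

In every case,
$$(\log\tfrac32)\mathbf 1_{I_n}\le\phi_n-\phi_{n+1}+(\log2)\mathbf 1_{J_n}.$$
Since $\int\phi_1\le\mathbb E\gamma_1<\infty$, summation and (2.7) give $\sum|I_n|<\infty$. The outcome is fixed, so $\{s_n\}$ is a numerical sequence and $|I_n|=\mathbb P(\gamma_{n+1}>s_{n+1})$. This contradicts (2.4). $\square$

For the converse results we construct a mapping that acts roughly as a half-turn. Certain points gradually gain an additional half-turn, so they return near their starting position at odd times. Nearby points return at even times. The iteration will alternate between the two kinds. Below, $|\cdot|$ is the maximum norm on $\mathbb R^2$ or $\mathbb R^3$.

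**Theorem 2.3.** *Let $V=\mathbb R^3$ carry a norm with $\|(1,w)\|\ge1$ for all $w\in\mathbb R^2$, and put $\kappa(t)=\max_{|w|\le t}\|(1,w)\|-1$. Let $\{\zeta_n\}$ be a nonincreasing sequence tending to $0$. Put*
$$\eta_n=\frac{1+\zeta_1+\dots+\zeta_n}n,$$
*and suppose that $\sum\kappa(3\eta_n)<\infty$. Then there are $T\colon V\to V$, $x_1\in V$ and $c>0$ with the following properties.*

*(i) $F(T)=\{0\}$, and $\|Tx\|\le\|x\|$ for all $x$.*

*(ii) $\sup_n\eta_n\operatorname{Lip}(T^n)<\infty$.*

*(iii) If $\|e_n\|\le c\eta_n$ and $\|e_1+\dots+e_n\|\le c$ for all $n$, then the sequence*
$$x_{n+1}=\tfrac12(x_n+T^nx_n)+e_n\tag{2.8}$$
*satisfies $\liminf\|x_n\|\ge\frac12$. If all $e_n$ vanish, it converges to a nonzero point.*

*Proof.* The letter $C$ denotes constants independent of $n$. We use twice the elementary fact that a mapping $f$ on a convex set is $L$-Lipschitzian if its pointwise constant $\limsup_{y\to x}\|f(y)-f(x)\|/\|y-x\|$ is everywhere at most $L$.

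**Step 1: a scalar flow.** Let $v(0)=0$ and $v(\eta_n)=1/n$. Let $v$ be affine between consecutive $\eta_n$ and have slope $1$ beyond $\eta_1$. Its slope on $[\eta_{n+1},\eta_n]$ is
$$\Big(1+\sum_{k\le n}(\zeta_k-\zeta_{n+1})\Big)^{-1},$$
which lies in $(0,1]$ and is nonincreasing in $n$. So $v$ is convex and strictly increasing, and $v(s)\le s$.

For $s\ge0$ let $g_t(s)$ solve $\dot g=-gv(g)$ with $g_0(s)=s$, and put
$$P_t(s)=\int_0^tv(g_u(s))\,du.$$
Thus $P_t(s)=\log(s/g_t(s))$ for $s>0$. Since $sv(s)$ is increasing, $g_t$ is increasing and $1$-Lipschitzian. The time derivative of $1/g$ is $v(g)/g$, which is nondecreasing in $g$. Therefore
$$0\le\frac1{g_t(s)}-\frac1{g_t(s')}\le\frac1s\qquad(0<s\le s').\tag{2.9}$$

The function $P_n$ is nondecreasing. On $[\eta_n/2,\infty)$ its increments are at most those of $\log s$. On $[0,\eta_n/2]$, convexity bounds the slope of $v$ by $2/(n\eta_n)$. These two observations give
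$$\operatorname{Lip}(P_n)\le2/\eta_n.\tag{2.10}$$

Put $s_0=1/20$ and $b_n=g_n(s_0)$. If $b_n>\eta_n$, then $1/g_t(s_0)$ grows at rate at least $1/(n\eta_n)$ throughout $[0,n]$, which forces $b_n\le\eta_n$. So $b_n\le\eta_n$ always. Once $\eta_n\le s_0$, we also have $b_n\ge g_n(\eta_n)\ge\eta_n\exp(-nv(\eta_n))$. Finally, $b_{n+1}\ge b_n\exp(-v(b_n))$. Hence
$$\eta_n/3\le b_n\le\eta_n\ \text{ for large }n,\qquad b_{n+1}/b_n\to1.\tag{2.11}$$

**Step 2: a planar mapping.** For $0\le t\le1$ and $0\le s\le s_0$ let
$$A(t,s)=(4s+t(4-7s),\,s),\qquad B(s)=(3s,s).$$
These are bi-Lipschitz parametrizations of a trapezoid and a segment. Let $G$ be the union of these two pieces and their translates by $(4k,0)$, $k\in\mathbb Z$. Distinct pieces meet only at the points $(4k,0)$. Define
$$\Psi_nA(t,s)=A\big(\min\{1,t+P_n(s)\},\,g_n(s)\big),\qquad\Psi_nB(s)=B(g_n(s)),$$
and extend $\Psi_n$ to $G$ so that it commutes with the translations. Points with $s=0$ are fixed, so the definition is consistent. Since $P_{n+m}(s)=P_n(s)+P_m(g_n(s))$, we have $\Psi_n=\Psi_1^n$. By (2.10), $\Psi_n$ is $C/\eta_n$-Lipschitzian on each piece.

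Next we define a retraction $\Pi\colon\mathbb R^2\to G$ that also commutes with the translations. First replace the second coordinate by the nearest point of $[0,s_0]$. The strip $\mathbb R\times[0,s_0]$ consists of the trapezoids, on which $\Pi$ is the identity, and the translates of the wedge
$$\{(\lambda s,s):-3\le\lambda\le4,\ 0\le s\le s_0\}.$$
On this wedge put
$$\Pi(\lambda s,s)=\min\{s_0,\,s\,m(\lambda)\}\,(l(\lambda),1),$$
where $m$ interpolates linearly the values
$$
\begin{array}{c|ccccccccccc}
\lambda&-3&-2&-\frac32&-\frac12&0&\frac12&\frac32&2&3&\frac72&4\\ \hline
m(\lambda)&1&0&100&100&0&100&100&0&1&0&1
\end{array}
$$
and $l$ takes the values $-3,3,4,3,4$ on $[-3,-2]$, $(-2,0]$, $(0,2]$, $(2,\frac72]$, $(\frac72,4]$, respectively. The function $l$ jumps only where $m$ vanishes. Thus $\Pi$ is continuous and piecewise affine, with finitely many pieces up to translation, and so it is Lipschitzian. It maps into $G$ and fixes $G$ pointwise.

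Put $Sw=\Psi_1\Pi w+(4,0)$. Then
$$S^nw=\Psi_n\Pi w+(4n,0).\tag{2.12}$$
If $w'$ is close enough to $w$, then $\Pi w'$ and $\Pi w$ lie in a common piece of $G$. It follows that $\operatorname{Lip}(S^n)\le C/\eta_n$.

The mapping $\Pi$ changes the first coordinate by at most $7s_0$. Since $P_1(s)\le s_0$, the mapping $\Psi_1$ changes it by at most $11s_0$. So $S$ increases the first coordinate by a number in $(3,5)$.

**Step 3: the mapping $T$.** Let $\sigma\colon\mathbb R\to\mathbb R^2$ traverse the boundary of $[-1,1]^2$ at unit speed, with period $8$ and with $\sigma(\theta)=(1,\theta)$ for $|\theta|\le1$. Put
$$X(\theta,s)=(\sigma(\theta),s),\qquad\Lambda=\max_{\theta\in\mathbb R,\,|s|\le1}\|X(\theta,s)\|.$$
For $x=(\xi_1,\xi_2,\xi_3)$ put
$$\rho(x)=\max\{|\xi_1|,|\xi_2|\},\qquad R(x)=\min\{\|x\|,\Lambda\rho(x),2\Lambda\}.$$
If $\rho(x)=0$, set $Tx=0$. Otherwise $x=\rho(x)X(w)$, with $w$ unique modulo $(8,0)$, and we set
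$$Tx=R(x)\,\frac{X(Sw)}{\|X(Sw)\|}.$$
Property (i) follows from the last sentence of Step 2.

The second coordinate of $Sw$ lies in $[0,s_0]$, so $R(Tx)=R(x)$. Consequently
$$T^nx=R(x)\,\frac{X(S^nw)}{\|X(S^nw)\|}.$$
Here $R$ is Lipschitzian, and $X/\|X\|$ is Lipschitzian on the strip. The point $w$, with its second coordinate truncated to $[0,s_0]$, depends locally on $x$ with pointwise constant at most $C/\rho(x)$. Since $R\le\Lambda\rho$, the pointwise constant of $T^n$ is at most $C/\eta_n$ wherever $\rho>0$. If $\rho(x)=0$, then $\|T^ny-T^nx\|=R(y)\le C\|y-x\|$. This proves (ii).

**Step 4: the iteration.** By equivalence of norms we may measure the errors in $|\cdot|$. Put $\kappa_n=\kappa(3\eta_n)$ and $w_n^*=((-1)^{n+1},1)$. Choose $n_0$ so that $\sum_{n\ge n_0}\kappa_n\le10^{-3}$ and, for all $n\ge n_0$,
$$120b_n\le s_0,\qquad\eta_n\le3b_n,\qquad b_{n+1}\ge0.99\,b_n.$$
We shall arrange that, for all $n\ge n_0$,
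$$x_n=\rho_n(1,w_n),\qquad\tfrac12\le\rho_n\le2,\qquad|w_n-b_nw_n^*|\le b_n/5.\tag{2.13}$$

Each mapping $\frac12(I+T^n)$ is onto. Indeed, $x\mapsto2y-T^nx$ is continuous with bounded range, so it has a fixed point by Brouwer's theorem. Choose $x_1$ so that the iteration without errors reaches $(1,b_{n_0}w_{n_0}^*)$ at time $n_0$. By continuity there is $c\in(0,10^{-3}]$ such that (2.13) holds at $n_0$, with $|\rho_{n_0}-1|\le\frac14$, for all errors allowed in (iii).

Suppose that (2.13) holds from $n_0$ up to $n$. Then $w_n=(\lambda s,s)$, where $0.8b_n\le s\le1.2b_n$ and $\frac23\le(-1)^{n+1}\lambda\le\frac32$. Hence $\Pi w_n=A(0,100s)$ for odd $n$, and $\Pi w_n=B(100s)$ for even $n$.

Put $s'=g_n(100s)$. By (2.9), $\frac{80}{81}b_n\le s'\le b_n$, and so $P_n(100s)\ge\log80>1$. Since $A(1,s')=(4-3s',s')$, formula (2.12) gives, for both parities,
$$S^nw_n\equiv w':=(3(-1)^ns',\,s')\pmod{(8,0)}.$$
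Also $R(x_n)=\|x_n\|$. Therefore
$$T^nx_n=\rho'(1,w'),\qquad\rho'=\rho_n\frac{\|(1,w_n)\|}{\|(1,w')\|}.$$
As $|w_n|,|w'|\le3b_n\le3\eta_n$, we have $|\rho'-\rho_n|\le2\kappa_n$.

Write $e_n=(e_n',e_n'')\in\mathbb R\times\mathbb R^2$. The first coordinate of $x_{n+1}$ is $\rho_{n+1}=\frac12(\rho_n+\rho')+e_n'$. Summing the increments from $n_0$ gives
$$|\rho_{n+1}-1|\le\tfrac14+10^{-3}+2c<\tfrac12.$$
For $\bar w=\frac12(w_n+w')$ we have
$$|\bar w-b_nw_{n+1}^*|\le\tfrac12\big(\tfrac15+\tfrac1{27}\big)b_n<0.12\,b_n.$$
The other two coordinates of (2.8) give
$$\rho_{n+1}(w_{n+1}-\bar w)=\tfrac14(\rho'-\rho_n)(w'-w_n)+e_n''-e_n'\bar w.$$
Hence $|w_{n+1}-\bar w|\le(6\kappa_n+12c)b_n\le0.018\,b_n$, and
$$|w_{n+1}-b_{n+1}w_{n+1}^*|\le(0.12+0.018+0.01)b_n\le b_{n+1}/5.$$
This proves (2.13), and so $\|x_n\|\ge\frac12$ for $n\ge n_0$. Without errors, $|\rho_{n+1}-\rho_n|\le\kappa_n$ and $w_n\to0$, so $\{x_n\}$ converges. $\square$

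**Definition 2.1.** Let $1\le L_1\le L_2\le\cdots$. A family has *growth $\{L_n\}$* if $\operatorname{Lip}(T_i^n)\le CL_n$ for some $C$ and all $i,n$. We call $\{L_n\}$ *sufficient for $E$* if Theorem 2.1 remains true in $E$ when (M) is replaced by growth $\{L_n\}$.

**Theorem 2.4.** *Let $\{L_n\}\subset[1,\infty)$ be nondecreasing.*

*(i) Let $\dim E\ge3$. Suppose either that $r=2$ and $\inf_{0<t\le2}\delta_E(t)/t^2>0$, or that $2<r<\infty$ and $E=L^r(\mu)$. Then $\{L_n\}$ is sufficient for $E$ if and only if $\sum L_n^{-r}=\infty$. This covers $L^q(\mu)$, $1<q<\infty$, with $r=\max\{2,q\}$.*

*(ii) The sequence $\{L_n\}$ is sufficient for every uniformly convex space if and only if it is bounded.*

*Proof.* If $\{1/L_n\}\notin\mathcal S_E$, then growth $\{L_n\}$ implies (M). This proves sufficiency in both parts.

For necessity take $\zeta_n=1/L_n$, so that $\eta_n\ge1/L_n$. It is enough to find a three-dimensional space $V$, contained in $E$ in part (i), to which Theorem 2.3 applies. We then restrict $T$ to a closed ball of $V$ centred at $0$ and containing $x_1$. The restriction is admissible, is semi-compact and has growth $\{L_n\}$, but its iteration without errors has a limit outside $F(T)$.

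(i) Suppose that $\sum L_n^{-r}<\infty$. By Lemma 1.4, $\{\eta_n\}\in\ell_r$, so we need only $\kappa(t)\le Ct^r$.

For $r>2$, take three disjointly supported unit vectors as a basis of $V$.

For $r=2$, take any three-dimensional subspace $V$. Choose a Euclidean norm on $V$ that dominates $\|\cdot\|$ and agrees with it at a unit vector $f$. Complete $f$ to an orthonormal basis. A functional norming $f$ for $\|\cdot\|$ has Euclidean norm at most $1$, so it is the first coordinate. Thus $1\le\|(1,w)\|\le\sqrt{1+2|w|^2}$, and $\kappa(t)\le t^2$.

(ii) Suppose that $L_n\to\infty$. Let $v$ be the function from Step 1 of Theorem 2.3, which depends only on $\{\zeta_n\}$, and put $\varphi(t)=v(t/3)^2$. Since $\varphi$ is strictly convex, the norm
$$\|(\xi_1,\xi_2,\xi_3)\|=\inf\Big\{\lambda>0:\sum_k\varphi(|\xi_k|/\lambda)\le\varphi(1)\Big\}$$
is strictly convex. It is therefore uniformly convex on $\mathbb R^3$. For $\lambda=\|(1,w)\|$ we have $\lambda\ge1$, and convexity gives $\varphi(1)\le(\varphi(1)+2\varphi(|w|))/\lambda$. Hence $\kappa(3\eta_n)\le2/(\varphi(1)n^2)$, which is summable. $\square$

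We now combine the two sources of convergence. We allow $L_n=\infty$, which places no restriction on $T_i^n$; then $1/L_n=0$.

**Theorem 2.5.** *Let $E=\ell_q^d$, where $1<q<\infty$ and $3\le d<\infty$, and put $r=\max\{2,q\}$. Fix the laws of $\{\gamma_n\}$ as in (R1) or, when $q=2$, as in (R2). Put*
$$\tau_n=\inf\{t>0:\mathbb P(\gamma_n>t)\le t^r\}.$$
*For a nondecreasing sequence $\{L_n\}\subset[1,\infty]$, the following are equivalent.*

*(a) The sequence (1.1) converges almost surely to a common fixed point for every $K$ allowed by the model, every admissible finite family of growth $\{L_n\}$, all $\alpha_n^{(i)}\in[a,1-a]$ and every $x_1\in K$.*

*(b) $\displaystyle\sum_n\big(L_n^{-r}+\tau_n^r\big)=\infty$.*

*Proof.* Assume (b). If $\sum L_n^{-r}=\infty$, then (M) holds, and by Lemma 2.2 the proof of Theorem 2.1 applies to almost every outcome. Otherwise $\sum\tau_n^r=\infty$. The definition of $\tau_n$ gives
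$$\tau_n^r\le s^r+\mathbb P(\gamma_n>s)\qquad(s\ge0).$$
So (2.4) holds, and Theorem 2.2 gives (a).

Now suppose that (b) fails. The sequence $\{\tau_n\}$ is nonincreasing, so $\Delta_k=\tau_k^r-\tau_{k+1}^r\ge0$ and $\sum k\Delta_k<\infty$. Choose positive numbers $M_k\uparrow\infty$ with $\sum kM_k\Delta_k<\infty$, and define $\zeta_n\ge0$ by
$$\zeta_n^r=L_n^{-r}+\sum_{k\ge n}M_k\Delta_k.$$
Then $\{\zeta_n\}$ is nonincreasing and belongs to $\ell_r$. Moreover $\eta_n\ge\zeta_n\ge1/L_n$. Since $\zeta_n^r\ge M_n\tau_n^r$, we also have $\tau_n=o(\eta_n)$.

As in the proof of Theorem 2.4(i), Theorem 2.3 applies to $V=\ell_q^3$ in a suitable basis, and gives $T$, $x_1$ and $c$. Let $Q\colon E\to V$ be the coordinate projection. Take $N=1$, $T_1=TQ$ and $\alpha_n^{(1)}=\frac12$. In (R1) let $K$ be a closed ball centred at $0$ and containing $x_1$. Then $T_1$ is admissible, has growth $\{L_n\}$, and fixes only $0$. The sequence $\{Qx_n\}$ satisfies (2.8) with errors $Qe_n$, where we drop the superscript $(1)$.

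Right continuity gives $\mathbb P(\gamma_n>\tau_n)\le\tau_n^r$. By the Borel–Cantelli lemma, $\gamma_n=o(\eta_n)$ almost surely. In (R1), $\|e_n\|\le\gamma_n\operatorname{diam}K$ and $\sum\gamma_n<\infty$ almost surely. In (R2), $\|e_n\|\le\gamma_n$, and $\sum e_n$ converges almost surely because its terms are independent and centred with summable variances.

So, for some $m$, there is an event of positive probability, depending only on the variables with index greater than $m$, on which
$$\|e_n\|\le c\eta_n,\qquad\|e_{m+1}+\dots+e_n\|\le c/2\qquad(n>m).$$
Conditionally on the past, each error has positive probability of lying in any given neighbourhood of $0$. Hence, with positive probability, $\|e_n\|\le\min\{c\eta_n,c/(2m)\}$ for all $n\le m$. These two events are independent. On their intersection Theorem 2.3(iii) gives $\liminf\|x_n\|\ge\frac12$, so (a) fails. $\square$

Our last theorem shows that, for additive errors, the restriction to finite dimensions is necessary.

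**Theorem 2.6.** *Let $H$ be a separable infinite-dimensional Hilbert space, and let $\{e_n\}$ be random vectors in $H$ such that $\sum e_n$ converges almost surely. Then there are $x_1\in H$ and a mapping $T\colon H\to H$, Lipschitzian on bounded sets, with $F(T)=\{0\}$ and $\|Tx\|\le\|x\|$, such that the sequence (2.8) satisfies $\inf_n\|x_n\|\ge1$ with probability at least $\frac12$.*

*Proof.* Write $H=\mathbb C\oplus H_0$ as a real Hilbert space, with $x=z+y$ and $e_n=e_n'+e_n''$. Put $\nu_1=0$ and $\nu_{n+1}=\frac12\nu_n+e_n''$. Almost surely $\nu_n\to0$. So, for an orthonormal sequence $\{f_j\}$ in $H_0$, we have $\sup_m|\langle\nu_m,f_j\rangle|\to0$ almost surely.

We can therefore select orthonormal vectors $f_{n,k}\in H_0$, $0\le k<n$, and a number $M$ such that, with probability at least $\frac12$,
$$\sup_m|\langle\nu_m,f_{n,k}\rangle|\le\frac1{8n}\ \text{ for all }n,k,\qquad\sup_{m\le n}\Big|\sum_{j=m}^ne_j'\Big|\le M.\tag{2.14}$$

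Let $\chi\colon\mathbb R\to[0,1]$ be Lipschitzian, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Put $\chi_{n,k}(x)=\chi(n\langle x,f_{n,k}\rangle)$ and
$$p_{n,k}=\frac{f_{n,k+1}}n\quad(k<n-1),\qquad p_{n,n-1}=\frac{2f_{n+1,0}}{n+1}-\frac{f_{n,0}}n.$$
Let $\theta_1=\pi/2$, let $\theta_n=\pi/n$ for odd $n\ge3$, and let $\theta_n=0$ for even $n$. Define
$$\psi(x)=\sum_{n,k}\chi_{n,k}(x)p_{n,k},\qquad\theta(x)=\sup_{n,k}\theta_n\chi_{n,k}(x),\qquad T_0x=-e^{\mathrm i\theta(x)}z+\psi(x).$$
The linear mapping $f_{n,k}\mapsto np_{n,k}$ is bounded, so $\psi$ is well defined and Lipschitzian. Since $n\theta_n\le\pi$, the function $\theta$ is Lipschitzian too. Let $Tx$ be the radial projection of $T_0x$ onto the closed ball of radius $\|x\|$ about $0$. Then $T$ is Lipschitzian on bounded sets, and $\|Tx\|=\min\{\|x\|,\|T_0x\|\}$.

Suppose that $Tx=x\ne0$. Since $0\le\theta\le\pi/2$, we must have $z=0$, so $x$ is a positive multiple of $\psi(x)$. Take the lexicographically first $(n,k)$ with $\chi_{n,k}(x)>0$. Then $\langle x,f_{n,k}\rangle>0$ but $\langle\psi(x),f_{n,k}\rangle\le0$, a contradiction. Hence $F(T)=\{0\}$.

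Take $x_1=z_1+f_{1,0}$ with $z_1=4M+22$. On the event (2.14) we prove by induction that
$$x_n=z_n+\nu_n+\sum_{m\le n}\frac{c_{n,m}}mf_{m,0},\tag{2.15}$$
where $|z_n|\ge10$, $c_{n,n}\in[\frac34,1]$, and $|c_{n,m}|\le\frac18$ for $m<n$.

Assume this up to $n$. Then $\chi_{n,0}(x_n)=1$, and all the other $\chi_{m,k}(x_n)$ vanish. We claim that, for $1\le k\le n$,
$$T^kx_n=\mu_k(-e^{\mathrm i\theta_n})^kz_n+\lambda_kp_{n,k-1},\qquad0<\mu_k\le\lambda_k\le1,\qquad\|T^kx_n\|\ge|z_n|.$$
This is clear for $k=1$. Whenever it holds, the bound $\|p_{n,k-1}\|^2\le5/n^2$ gives
$$1-\mu_k\le1-\mu_k^2\le\frac5{n^2|z_n|^2}\le\frac1{20}.\tag{2.16}$$
So, if $k<n$, the only nonzero cutoff at $T^kx_n$ is $\chi_{n,k}=1$. Since $\|p_{n,k}\|\ge1/n$, we get $\|T^{k+1}x_n\|=\|T^kx_n\|$, and the claim follows for $k+1$.

Substitution in (2.8) gives $c_{n+1,n+1}=\lambda_n$ and $c_{n+1,n}=(c_{n,n}-\lambda_n)/2$, while the earlier coefficients are halved. These satisfy the required bounds. For $n=1$ we have $|z_2|\ge|z_1|/2-M$. For $n\ge2$ we have $(-e^{\mathrm i\theta_n})^n=1$, so (2.16) gives $|z_{n+1}-z_n-e_n'|\le1/(4n^2)$. Hence $|z_{n+1}|\ge|z_1|/2-2M-1=10$. This proves (2.15) and the theorem. $\square$

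**Remark 2.1.** Uniform equi-continuity is the case of (M) in which $\{\lambda_n\}$ is a positive constant. So Theorem 2.1 contains Theorems 2.1 and 2.2 of Saluja [13] for closed $K$. Finitely many initial parameters outside $[a,1-a]$, which [13] permits, do not affect the proof. The hypothesis can thus be weakened in each fixed space, although by Theorem 2.4(ii) no unbounded nondecreasing Lipschitz bound works in all spaces at once.

**Remark 2.2.** Take the Euclidean example of Theorem 2.4 as the last mapping of a family, and the identity for all the others. This gives a counterexample for every $N$. In particular, assertion (b) in the abstract of Shahzad and Udomene [15] is false as stated, even for Lipschitzian mappings of a compact set with all parameters equal to $\frac12$.

**Remark 2.3.** The comparison of $T^nz$ with $T^{n+1}z$ at a single point, used in Step 2 of Theorem 2.2, appears in Sipoş's version [16] of Moloney's adaptive construction [7] for asymptotically nonexpansive mappings. Scheme (1.1) does not make that comparison; in our proof the overlap of two conditional laws supplies the common point. That noise can exclude unwanted limits is familiar from Pemantle's theorem [9] on unstable equilibria of smooth vector fields. Quantitative theories of stochastic Fejér monotonicity can be found in [8, 12].

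**Example 2.1 (Gaussian errors).** In Euclidean $\mathbb R^d$, $d\ge3$, let the errors be independent centred Gaussian vectors with covariance $\sigma_n^2I$, where $\sigma_n>0$ is nonincreasing. If $\sum\sigma_n^2=\infty$, the scheme already diverges for the identity mapping.

Otherwise we are in model (R2) with $\gamma_n=\sigma_nZ$, where $Z\ge0$ has density proportional to $t^{d+1}e^{-t^2/2}$. Indeed, the density of $Zu$ at $x$ is proportional to $\int_{\|x\|}^\infty te^{-t^2/2}\,dt=e^{-\|x\|^2/2}$. The numbers $y_n=\tau_n/\sigma_n$ satisfy $\mathbb P(Z>y_n)=\sigma_n^2y_n^2$, so they tend to infinity. Since $\log\mathbb P(Z>y)\sim-y^2/2$, we obtain $\tau_n^2\sim4\sigma_n^2\log(1/\sigma_n)$.

By Theorem 2.5 with $L_n=\infty$, almost sure convergence to a common fixed point holds for all admissible families, parameters and starting points if and only if
$$\sum_n\sigma_n^2<\infty\qquad\text{and}\qquad\sum_n\sigma_n^2\log\frac1{\sigma_n}=\infty.$$
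For $\sigma_n^2=1/(n\log^\beta(n+1))$, $\beta\ge0$, this means $1<\beta\le2$.

**Example 2.2 (summable errors at random times).** In (R1) let $\gamma_n=a/\log^2(n+2)$ with probability $1/n$, and $\gamma_n=0$ otherwise. Then $\sum\mathbb E\gamma_n<\infty$, while $\tau_n^r=1/n$ for large $n$. So (2.4) holds in every $\ell_q^d$, $1<q<\infty$. Randomness of the sizes matters here: for nonrandom summable $\gamma_n\le a$ we have $\tau_n=\gamma_n$, and $\sum\tau_n^r$ converges.

A suitable law exists in every finite-dimensional uniformly convex $E$. Put $p_j=\delta_E(4^{-j})$, and divide the positive integers into consecutive blocks of lengths $\lceil1/p_j\rceil$. On block $j$ let $\gamma_n=a2^{-j}$ with probability $p_j$, and $\gamma_n=0$ otherwise. Then $\sum\mathbb E\gamma_n<\infty$. If $\sum\delta_E(cs_n)<\infty$, then for large $j$ every $n$ in block $j$ satisfies
$$p_j\le\mathbb P(\gamma_n>s_n)+\delta_E(cs_n).$$
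Summing over $n$ gives (2.4).

## 3. Conclusion

Uniform equi-continuity serves to compare $T_i^n$ and $T_i^{n+1}$ at a common point. That comparison can also come from sufficiently slow growth of the Lipschitz constants or, in finite dimensions, from random errors. In $\ell_q^d$ with $d\ge3$, and for the error models considered here, Theorem 2.5 shows that one series decides exactly when convergence is guaranteed. We have not proved necessity in dimension two, nor that the condition $\{1/L_n\}\notin\mathcal S_E$ is necessary in every uniformly convex space.
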